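\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remarks}{Remarks}[section]
\newcommand{\PP}{\mathsf{P}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\seq}{\mathrm{seq}}
\newcommand{\off}{\mathrm{off}}

\title{The Cost of Spreading a Sync Word:\\ Third-Order Limits of Frame Synchronization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether sync words with the same energy budget are equally good. A word of length $N$ starts in one of $A$ slots and must be located exactly, with a fixed error probability. For on-off words of power $P$ in unit-variance Gaussian noise, Sundaram, Jalihal and Ramaiyan expressed the synchronization threshold through $E=NP$ alone. We show that the largest $A$ depends polynomially on how $E$ is split. Compared with a single pulse, the best word loses a constant factor if $P\ge 4\ln E$, and a factor of order $E/\ln E$ if $P$ is constant. We find the exact exponent of the loss for $P=E^{-b}$, and for $P\sim\theta\ln E$ outside a discrete set of $\theta$. For a binary-input discrete memoryless channel with distinct, positive rows, we determine the largest $A$ up to a constant factor. The logarithmic term of $\ln A$ depends on the channel, optimal words contain an explicit logarithmic number of idle symbols, and sequential decoding costs a factor of order $\sqrt N$.
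\end{abstract}

\section{Introduction}
A node that transmits rarely announces its packet with a sync word, which the receiver must find in a long stretch of noise. The word has two tasks. It must look unlike noise, which favours repeating the most visible input symbol. It must also look unlike its own shifts, which rules out pure repetition unless each symbol is very reliable.

Sundaram, Jalihal and Ramaiyan \cite{SJR16} traded the length of the word against the quality of the channel. On the AWGN channel they reached the same energy threshold with two different words. One is a short constant pulse. The other is a long word that begins with a shift register sequence of on and idle symbols. This suggests a question: when a given energy is spread over more and more slots, at what point do idle symbols become necessary, how many are needed, and what do they cost?

We answer this at fixed error probability. Theorem~\ref{thm:fixed} treats a fixed channel, and for binary inputs it gives the largest uncertainty interval up to a constant factor. Theorem~\ref{thm:awgn} gives the length-power trade-off for on-off words on the AWGN channel, for lengths up to any polynomial in the energy.

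\subsubsection*{Related Literature}
One-shot frame synchronization goes back to Massey \cite{Massey}. Chandar, Tchamkerten and Wornell \cite{CTW} found the first-order term of $\ln A$ for a discrete memoryless channel (DMC) and showed that it is the same for sequential and non-sequential decoders. The idea of mixing a few other symbols into a constant word is theirs, and they use a small linear number of them. Energy versions appear in \cite{SJR15,SJR16} and, with messages, in \cite{CTT}. The sharpest asymptotic results we know for exact location are those of Polyanskiy \cite{Pol} and of Li and Tchamkerten \cite{LT}. They give the dispersion of asynchronous codes at exponents strictly below the threshold, and the expansion in \cite{LT} has an $O(\ln N)$ remainder. We work at the threshold and resolve the logarithmic terms.

Several of our tools are borrowed. Noise-only false alarms are handled as in the threshold and random-coding union bounds of \cite{PPV10}, and our converse refines the meta-converse of that paper. A single Gaussian pulse with non-sequential decoding is orthogonal signalling, whose expansion is in \cite{PPV11}. Lemma~\ref{lem:sgb} is the straight-line argument of \cite{SGB} for the infinite-bandwidth Gaussian channel (see also \cite{Wyner}). For non-binary inputs we adapt Berlekamp's zero-rate bound \cite{SGB} in its Ramsey-theoretic form \cite{Komlos,BD}. The low-power word is a rounded Erd\H{o}s--Tur\'an set \cite{ET}.

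\section{System Set-up}
The channel is memoryless. Its finite input alphabet $\mathcal X$ contains an idle symbol $0$, and input $x$ has output law $Q_x$. A sync word $s=(s_1,\dots,s_N)$ is extended by $s_i=0$ for all other $i\in\mathbb Z$. The start time $v$ is uniform on $\{1,\dots,A\}$, and the input in slot $i$ is $s_{i-v+1}$.

Let $\PP_t$ be the law of the outputs $(Y_i)_{i\in\mathbb Z}$ given $v=t$. Let $\PP_\emptyset$ be their law when all inputs are idle, and put $p_t=d\PP_t/d\PP_\emptyset$. Integrals over output sequences are taken with respect to $\PP_\emptyset$. A decoder is a family of disjoint events $D_t=\{\hat v=t\}$. It is \emph{sequential} if $D_t$ depends only on the outputs up to slot $t+N-1$. An \emph{offline} decoder has no such restriction. The decoders we construct read only slots $1,\dots,A+N-1$.

We assume that $D(Q_x\|Q_0)$ has a unique maximizer, labelled $1$, and that
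\[
\alpha=D(Q_1\|Q_0)>0 .
\]
This is the synchronization threshold of \cite{CTW}. Put $V=\mathrm{Var}_{Q_1}\ln(dQ_1/dQ_0)$ and $S=NV$. We consider two models.
\begin{enumerate}
\item \emph{Fixed channel.} The channel is a DMC with positive transition probabilities, or an AWGN channel with a finite real input alphabet, and $N\to\infty$.
\item \emph{On-off AWGN channel.} Here $Q_0=\mathcal N(0,1)$ and $Q_1=\mathcal N(\sqrt P,1)$, so $\alpha=P/2$ and $S=E=NP$. Both $N$ and $P$ may vary, with $E\to\infty$ and $N\le E^{O(1)}$.
\end{enumerate}
In both models $S\to\infty$. Fix $\epsilon\in(0,1)$ and let $\Phi$ be the standard normal distribution function. Implied constants may depend on $\epsilon$ and, in the first model, on the channel.

\begin{definition}
Let $A_\seq(s)$ and $A_\off(s)$ be the largest $A$ for which a decoder of the respective class has $\PP(\hat v\ne v)\le\epsilon$ with the word $s$. Let $A_\seq$ and $A_\off$ be their maxima over $s\in\mathcal X^N$. Put
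\[
B_\seq=N\alpha+\sqrt S\,\Phi^{-1}(\epsilon),\qquad B_\off=B_\seq+\tfrac12\ln S .
\]
For each class, the \emph{loss} of $s$ is $\Delta(s)=B-\ln A(s)$, and $\Delta=\min_s\Delta(s)$.
\end{definition}

A statement without a subscript applies to each class separately. The \emph{cost} of a symbol and the Bhattacharyya distance between symbols are
\[
c(x)=\alpha-D(Q_x\|Q_0),\qquad d(x,x')=-\ln\int\sqrt{dQ_x\,dQ_{x'}} .
\]
Both are extended additively to strings.

\section{Motivation}
The following heuristic explains the size of the effect. Raising the missed detection probability by $\delta$ raises $\ln A$ by an amount of order $\sqrt S\,\delta$. An efficient word should therefore be confused with its shifts with probability only about $S^{-1/2}$.

Each isolated idle symbol adds $2d(0,1)$ to the distance between the word and a nearby shift. So about $\ln S/(4d(0,1))$ idle symbols are needed, and each lowers $\ln A$ by $\alpha$. On the AWGN channel $d(0,1)=P/8$ and $\alpha=P/2$, so the total is $\ln E$ whatever the power.

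This count fails at both extremes. At high power the ends of the word supply much of the distance, and the number of idle symbols is a small integer. At low power about $1/P$ shifts compete at once. Section~\ref{sec:general} makes the count precise, and Section~\ref{sec:awgn} treats the extremes.

\section{A General Framework for the Loss}
\label{sec:general}
For a distribution $\pi$ on $\mathcal X$, write $c(\pi)=\sum_x\pi(x)c(x)$ and $d(\pi,\pi)=\sum_{x,x'}\pi(x)\pi(x')d(x,x')$. Define
\[
\kappa=\min_{x\ne1}\frac{c(x)}{2d(x,1)},\qquad
\underline\kappa=\inf_{\pi:\,d(\pi,\pi)>0}\frac{c(\pi)}{d(\pi,\pi)} .
\]
Letting $\pi$ approach the point mass at $1$ shows that $\underline\kappa\le\kappa$. Also $\underline\kappa>0$, because $c(\pi)=\Omega(1-\pi(1))$ and $d(\pi,\pi)=O(1-\pi(1))$. We say that $d$ has \emph{negative type} if $\sum_{x,x'} f(x)f(x')d(x,x')\le0$ whenever $\sum_x f(x)=0$.

\begin{theorem}
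\label{thm:fixed}
Consider a fixed channel.
\begin{enumerate}
\item[(a)] If $\mathcal X=\{0,1\}$, then $\kappa=\alpha/(2d(0,1))$ and
\begin{align*}
\ln A_\seq&=N\alpha+\sqrt{NV}\,\Phi^{-1}(\epsilon)-\frac\kappa2\ln N+\frac\kappa2\ln\ln N+O(1),\\
\ln A_\off&=\ln A_\seq+\tfrac12\ln N+O(1).
\end{align*}
In either class, a word that attains the maximum up to a constant factor has
\[
\frac{\ln N-\ln\ln N}{4d(0,1)}+O(1)
\]
idle symbols, and all but $O(1)$ of them are isolated.
\item[(b)] For any finite $\mathcal X$,
\[
\Big(\frac{\underline\kappa}2-o(1)\Big)\ln N\le\Delta\le\frac\kappa2\ln\frac N{\ln N}+O(1).
\]
If $d$ has negative type, then $\underline\kappa=\kappa$ and so $\Delta\sim\frac\kappa2\ln N$.
\end{enumerate}
\end{theorem}

\begin{remarks}
\end{remarks}
\begin{enumerate}
\item For binary inputs, Jensen's inequality gives $\kappa>1$. The coefficient of $\ln N$ is thus negative even offline. The two classes of decoders, which agree to first order \cite{CTW}, separate at this order.
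\item A maximal-length shift register sequence of order $r\ge2$ has $2^{r-1}$ ones in $2^{r-2}$ cyclic runs \cite{Golomb}. The word of \cite{SJR16} starts with such a sequence, with ones mapped to idle symbols. We show below that, for binary inputs, it falls short of the best $A$ by a factor $\Omega((N/\ln N)^{\kappa/2})$ for every choice of $r$.
\item On the AWGN channel $d$ is a multiple of squared Euclidean distance, so it has negative type. With amplitudes $\{-u\sqrt P,0,\sqrt P\}$ and $0\le u<1$, we get $\kappa=2(1-u)/(1+u)$. Hence a third symbol can improve $A$ by a power of $N$, although it does not change the threshold.
\end{enumerate}

The proof uses two lemmas, which hold in both models. In the sequential case let $I=\{1,\dots,N\}$ and $\mathcal K=\{1,\dots,N-1\}$. In the offline case let $I=\mathbb Z$ and $\mathcal K=\{\pm1,\dots,\pm(N-1)\}$. Let $W_k$ be the law of $(Y_i)_{i\in I}$ under the input $(s_{i-k})_{i\in I}$, and let $w_k$ be its density with respect to pure noise. Put $L=\ln w_0=\ln p_1$.

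Under $W_0$, the variable $L$ has mean $N\alpha-c(s)$ and variance $S+O(c(s))$, since every symbol other than $1$ has positive cost. In the on-off AWGN model it is exactly Gaussian, with variance $S-2c(s)$. If $c(s)=O(\sqrt S)$, the Berry--Esseen theorem therefore gives, uniformly in $u$,
\begin{equation}
W_0(L\le u)=\Phi\Big(\frac{u-N\alpha+c(s)}{\sqrt S}\Big)+O(S^{-1/2}).
\label{eq:be}
\end{equation}
Every unit interval then has probability $O(S^{-1/2})$. Summing over unit intervals gives, as in \cite{PPV10},
\begin{equation}
\PP_\emptyset(L\ge u)=\EE_{W_0}[e^{-L};L\ge u]\le Ce^{-u}S^{-1/2}.
\label{eq:tail}
\end{equation}

\begin{lemma}
\label{lem:direct}
Suppose that $c(s)=O(\ln S)$ and that some event $G$, depending on slots $1,\dots,N$, satisfies
\[
\delta^+:=W_0(G^c)+\sum_{k\in\mathcal K}\int_G\min(w_0,w_k)=O(S^{-1/2}).
\]
Then $\Delta(s)\le c(s)+O(1)$.
\end{lemma}

\begin{IEEEproof}
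\textit{Setup:} Let $\gamma=B_\seq-c(s)-C_1$, where $C_1$ is a constant chosen below. Take $A=\lfloor e^\gamma\rfloor$ in the sequential case and $A=\lfloor\sqrt Se^\gamma\rfloor$ in the offline case.

\textit{Decoder:} The sequential decoder declares the first $t$ whose window $(Y_t,\dots,Y_{t+N-1})$ lies in $G$ and satisfies $L\ge\gamma$ and $w_0>w_k$ for all $k\in\mathcal K$. The offline decoder maximizes $p_t$.

\textit{Error event:} A sequential error requires that a time $t\le v-N$ is accepted ($E_1$), that a time $v-N<t<v$ is accepted ($E_2$), or that $v$ is rejected ($E_3$). An offline error requires $p_t\ge p_v$ for some $t\ne v$.

\textit{Performance Evaluation:} By \eqref{eq:tail}, $\PP(E_1)\le CS^{-1/2}$. For each $k$,
\[
W_k(G,\,w_0>w_k)+W_0(G,\,w_0\le w_k)=\int_G\min(w_0,w_k).
\]
Hence $\PP(E_2)+\PP(E_3)\le W_0(L<\gamma)+\delta^+$.

Offline, the times with $0<|t-v|<N$ contribute at most $\delta^+$. For any other $t\ne v$, the window is pure noise and is independent of $p_v$. Conditioning on $p_v$ and using \eqref{eq:tail} twice, these times contribute at most
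\[
W_0(L<\gamma)+ACS^{-1/2}\,\EE_{W_0}[e^{-L};L\ge\gamma]\le W_0(L<\gamma)+C^2S^{-1/2}.
\]
By \eqref{eq:be}, the error probability in either case is at most $\Phi(\Phi^{-1}(\epsilon)-C_1S^{-1/2})+O(S^{-1/2})$. The implied constant does not depend on $C_1$, so a large $C_1$ makes this at most $\epsilon$ for all large $S$.
\end{IEEEproof}

When $G$ is not specified below, it is the whole space. The converse must show that confusion among shifts adds to the missed detection probability and cannot be hidden inside it. For sequential decoders it must show the same for early false alarms.

\begin{lemma}
\label{lem:converse}
Suppose that $\Delta(s)\le C_0\ln S$ for a constant $C_0$. Then $c(s)=O(\ln S)$ and $\Delta(s)\ge c(s)-O(1)$.

Suppose also that, for some $M\le N$, the outputs can be written as a pair $(Y',Y'')$ whose parts are independent under each of $\PP_\emptyset,\PP_1,\dots,\PP_M$, and that:
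\begin{enumerate}
\item[(i)] $Y'$ has the same law under $\PP_1,\dots,\PP_M$;
\item[(ii)] under $\PP_1$, the log-likelihood ratio of $Y''$ against noise has mean and variance $O(\ln S)$;
\item[(iii)] all decision regions allowed in the class satisfy $\frac1M\sum_{t=1}^M\PP_t(D_t^c\mid Y')\ge\delta$ almost surely.
\end{enumerate}
Then
\begin{equation}
\Delta(s)\ge c(s)+\frac{1-\epsilon}{16}\sqrt S\,\delta-O(1).
\label{eq:conv}
\end{equation}
In particular, $\delta\le S^{-1/2+o(1)}$.
\end{lemma}

\begin{IEEEproof}
\textit{Setup:} Take a decoder with error probability at most $\epsilon$ at a level $A$ with $\ln A\ge B-C_0\ln S$. Define
\[
\ell_t=\int_{D_t^c}(p_t-A)^+,\qquad\bar\ell=\frac1A\sum_{t=1}^A\ell_t .
\]
For any $0\le\mu_t\le A$,
\[
\PP_t(D_t)-\mu_t\PP_\emptyset(D_t)\le\int_{D_t}(p_t-\mu_t)^+\le W_0(L>\ln\mu_t)-\ell_t .
\]
Averaging over $t$ gives
\begin{equation}
1-\epsilon+\bar\ell\le\frac1A\sum_{t=1}^A\big[\mu_t\PP_\emptyset(D_t)+W_0(L>\ln\mu_t)\big].
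\label{eq:meta}
\end{equation}

\textit{Any decoder:} Choose $\mu_t=A/\sqrt S$. The $D_t$ are disjoint, so
\[
1-\epsilon+\bar\ell\le S^{-1/2}+W_0(L>\ln A-\tfrac12\ln S).
\]
Since $\ln A\ge N\alpha-O(\sqrt S)$, Chebyshev's inequality gives $c(s)=O(\sqrt{S+c(s)})$. Hence $c(s)=O(\sqrt S)$ and \eqref{eq:be} applies. As $\Phi$ is $1$-Lipschitz, $\Phi(z)\le\epsilon-\bar\ell+O(S^{-1/2})$ implies $z+\bar\ell\le\Phi^{-1}(\epsilon)+O(S^{-1/2})$. Therefore
\begin{equation}
\ln A\le B_\off-c(s)-\sqrt S\,\bar\ell+O(1).
\label{eq:off}
\end{equation}
It follows that $c(s)=O(\ln S)$ and $\ln A=B_\seq+O(\ln S)$. By \eqref{eq:be},
\begin{equation}
W_0(L>\ln A+u)\to1-\epsilon\quad\text{whenever }u=o(\sqrt S).
\label{eq:mass}
\end{equation}

\textit{Sequential decoder:} Let $\rho=\int(w_0-A)^+\le1$. Then $\rho\ge\frac12W_0(L>\ln 2A)$, which is bounded away from zero by \eqref{eq:mass}. The event $\{\hat v\le t-N\}$ lies in $D_t^c$ and depends only on slots before $t$. It is thus independent of $p_t$ under $\PP_\emptyset$, and $\ell_t\ge\rho\,\PP_\emptyset(\hat v\le t-N)$. Summing over $t$,
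\[
\sum_t\ell_t\ge\rho\sum_t(A-N+1-t)^+\,\PP_\emptyset(D_t).
\]
Now choose $\mu_t=\frac\rho2(A-N+1-t)^+$. The terms $\mu_t\PP_\emptyset(D_t)$ contribute at most $\bar\ell/2$ to \eqref{eq:meta}. The $N$ times with $\mu_t=0$ contribute $N/A=O(S^{-1/2})$. For the other times, \eqref{eq:be} gives
\[
W_0(L>\ln\mu_t)\le W_0(L>\ln A)+O(S^{-1/2})\big(1+\ln(A/\mu_t)\big).
\]
Since $\frac1A\sum_{j=1}^A\ln(A/j)\le1$, we obtain $1-\epsilon+\bar\ell/2\le W_0(L>\ln A)+O(S^{-1/2})$. As before,
\begin{equation}
\ln A\le B_\seq-c(s)-\tfrac12\sqrt S\,\bar\ell+O(1).
\label{eq:seq}
\end{equation}
Inequalities \eqref{eq:off} and \eqref{eq:seq} prove the first assertion.

\textit{Competing shifts:} We may assume $\delta\ge S^{-1/2}$, since otherwise \eqref{eq:conv} follows from the first assertion. For $t\le M$, factor $p_t=e^{L'}p_t''$ according to $(Y',Y'')$. By (i), $L'$ does not depend on $t$. Let $H=\{L'\ge\ln(2A/\delta)\}$. Then
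\[
\ell_t\ge\int_{D_t^c\cap H}(p_t-A)\ge\EE_{\PP_1}\big[\PP_t(D_t^c\mid Y')-Ae^{-L'};\,H\big].
\]
By (iii), the average of $\ell_1,\dots,\ell_M$ is at least $\frac\delta2\PP_1(H)$. By (ii) and \eqref{eq:mass}, $\PP_1(H)\to1-\epsilon$. By translation, the same bound holds for any $M$ consecutive start times. Disjoint blocks of this kind cover at least half of $\{1,\dots,A\}$, so $\bar\ell\ge(1-\epsilon)\delta/8$ for large $S$. Substituting in \eqref{eq:off} and \eqref{eq:seq} gives \eqref{eq:conv}.
\end{IEEEproof}

Unless stated otherwise, $Y''$ consists of the outputs in the slots where the $M$ inputs are not all equal, and $Y'$ of the remaining outputs. Independence and (i) are then automatic. For a fixed channel, (ii) holds if there are $O(\ln N)$ such slots.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:fixed}]
\textit{Setup:} For input strings $a,a'$, let $\omega(a,a')$ be the integral of the smaller of their two output densities. The identity $\min(f,f')=\sqrt{ff'}\,e^{-|\ln(f/f')|/2}$ gives
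\begin{equation}
\omega(a,a')=e^{-d(a,a')}\,\EE e^{-|Z|/2},\qquad Z=\sum_i\ln\frac{dQ_{a_i}}{dQ_{a'_i}}(\tilde Y_i).
\label{eq:tilt}
\end{equation}
Here the $\tilde Y_i$ are independent, with laws proportional to $\sqrt{dQ_{a_i}dQ_{a'_i}}$. A summand has finite moments and is non-constant when $Q_{a_i}\ne Q_{a'_i}$. Exchanging $a_i$ and $a'_i$ changes its sign.

\textit{Codeword:} Let $x^*$ attain the minimum in $\kappa$, and put
\[
d^*=d(x^*,1),\qquad m^*=\frac{\ln(N/\ln N)}{4d^*},\qquad m=\lceil m^*\rceil,\qquad T=\lceil\ln^2N\rceil .
\]
The word has $x^*$ in positions $T,2T,\dots,mT$ and $1$ elsewhere. Its cost is $2d^*\kappa m=\frac\kappa2\ln(N/\ln N)+O(1)$.

\textit{Performance Evaluation:} Compare the word with its shift by $k$. If $1\le|k|<T$, there are $m$ slots showing $(x^*,1)$ and $m$ showing $(1,x^*)$. At least $|k|$ further slots show $1$ against $0$. The Berry--Esseen theorem, applied to the first $m$ summands, shows that $Z$ lies in any unit interval with probability $O(m^{-1/2})$. By \eqref{eq:tilt},
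\[
\int\min(w_0,w_k)=O\big(m^{-1/2}e^{-2md^*-|k|d(0,1)}\big)=O\big(N^{-1/2}e^{-|k|d(0,1)}\big).
\]
If $|k|\ge T$, at least $|k|-m$ of the first $|k|$ slots of the earlier copy show $1$ against $0$. The overlap is then at most $e^{-(|k|-m)d(0,1)}$. Hence $\delta^+=O(N^{-1/2})$, and Lemma~\ref{lem:direct} gives the upper bound on $\Delta$ in both parts.

\textit{Converse for binary inputs:} It suffices to consider words with $\Delta(s)\le2\kappa\ln N$. Let such a word have $m$ idle symbols and $j$ maximal runs of $1$'s. Then $1\le j\le m+1$, and $m=O(\ln N)$ by Lemma~\ref{lem:converse}.

The inputs for $v=1$ and $v=2$ differ in $j$ slots showing $(1,0)$ and $j$ slots showing $(0,1)$. So $Z$ is a sum of $j$ i.i.d.\ symmetric variables. The Berry--Esseen theorem on a sufficiently long fixed interval about zero gives $\EE e^{-|Z|/2}=\Omega(j^{-1/2})$. We may thus use \eqref{eq:conv} with $M=2$ and $\delta=\omega/2=\Omega(j^{-1/2}e^{-2jd^*})$. Since $j=O(\ln N)$, there is a constant $\eta>0$ with
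\begin{equation}
\Delta(s)\ge\alpha m^*+\alpha(m-j)+\Big[\alpha(j-m^*)+\eta e^{-2d^*(j-m^*)}\Big]-O(1).
\label{eq:runs}
\end{equation}
The bracket is bounded below and tends to infinity with $|j-m^*|$. Also $m-j\ge-1$ and $\alpha m^*=\frac\kappa2\ln(N/\ln N)$. This proves both expansions in (a). It also shows that $\Delta(s)\le\Delta+O(1)$ forces $j=m^*+O(1)$ and $m=j+O(1)$, which is the claim about optimal words.

For the word in Remark~2 we have $m\ge2j-4$. Then \eqref{eq:runs} gives $\Delta(s)\ge2\alpha m^*-O(1)$, as claimed there.

\textit{Converse for general inputs:} Let $s$ be optimal, so that $c(s)=O(\ln N)$. Fix an integer $J$, and let $M$ be a large constant depending only on $J$ and $|\mathcal X|$. Let $a^t$ be the input in slots $1,\dots,N+M-1$ when $v=t\le M$. These $M$ strings have a common composition and cost $c(s)+(M-1)\alpha$. Each has $n$ symbols other than $1$, where $n\le M+O(\ln N)$.

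For $x\ne1$, let $u_t^x$ be $n^{-1/2}$ times the indicator vector of $\{i:a_i^t=x\}$, so that $\|u_t^x\|\le1$. Colour each pair $t<t'$ by the array $(\lfloor J\langle u_t^x,u_{t'}^y\rangle\rfloor)_{x,y\ne1}$. The number of colours does not depend on $M$ or $N$. By Ramsey's theorem we can choose $M$ so that there is always a monochromatic set $\mathcal T$ of $2J+1$ times.

Let $t_0$ be the middle element of $\mathcal T$. Let $u_-^x$ and $u_+^x$ be the averages of $u_t^x$ over its first $J$ and last $J$ elements. All products $\langle u_t^x,u_{t'}^x\rangle$ with distinct $t,t'\in\mathcal T$ lie in one interval of length $1/J$. Expanding the square gives $\|u_-^x-u_+^x\|^2\le4/J$.

For any $t<t'$ in $\mathcal T$, the product $\langle u_-^x,u_{t_0}^y\rangle$ is within $1/J$ of $\langle u_t^x,u_{t'}^y\rangle$. Likewise $\langle u_+^x,u_{t_0}^y\rangle$ is within $1/J$ of $\langle u_t^y,u_{t'}^x\rangle$. Hence the numbers of slots where $(a^t,a^{t'})$ shows $(x,y)$ and $(y,x)$ differ by at most $4n/\sqrt J$. The common composition extends this to $y=1$, with an extra factor $|\mathcal X|$. In \eqref{eq:tilt}, $Z$ therefore has mean $O(n/\sqrt J)$ and variance $O(n)$, with constants depending only on the channel. By Jensen's inequality,
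\[
-\ln\omega(a^t,a^{t'})\le d(a^t,a^{t'})+O(n/\sqrt J+\sqrt n).
\]

Let $\pi_i$ be the empirical distribution of $(a_i^t)_{t\in\mathcal T}$. The average of $d(a^t,a^{t'})$ over distinct $t,t'\in\mathcal T$ is
\[
\frac{2J+1}{2J}\sum_id(\pi_i,\pi_i)\le\frac{2J+1}{2J}\cdot\frac{c(s)+M\alpha}{\underline\kappa}.
\]
Choose a pair whose distance is at most this average. The $M$ strings disagree in at most $Mn$ slots, so Lemma~\ref{lem:converse} applies with $\delta=\omega(a^t,a^{t'})/M$. The bound $\delta\le N^{-1/2+o(1)}$ yields
\[
\frac{2J+1}{2J}\cdot\frac{c(s)}{\underline\kappa}\ge\Big(\frac12-O(J^{-1/2})-o(1)\Big)\ln N .
\]
Since $\Delta\ge c(s)-O(1)$ and $J$ is arbitrary, the lower bound in (b) follows.

Finally, suppose that $d$ has negative type. Taking $f$ to be $\pi$ minus the point mass at $1$ gives $d(\pi,\pi)\le2\sum_x\pi(x)d(x,1)\le c(\pi)/\kappa$. Thus $\underline\kappa=\kappa$.
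\end{IEEEproof}

\section{Length-Power Trade-off in the AWGN Channel}
\label{sec:awgn}
We now let the power vary, and give the receiver the unquantized output.

\subsection{A Bound for Many Competing Shifts}
At low power, comparing two start times is not enough. We need the following classical bound \cite{SGB,Wyner}, and include the short proof.

\begin{lemma}
\label{lem:sgb}
One of $M$ equally likely vectors of norm at most $a$ is observed in white Gaussian noise of unit variance. Let $a_1,a_2\ge0$ satisfy $a_1^2+a_2^2=a^2$. Let $J$ be an integer with $1\le J<M/2$, and define $\tau$ by $\Phi(-\tau)=2J/M$. Every decoder has error probability at least
\[
\tfrac12\,\Phi(\tau-a_1)\,\Phi\Big(-a_2\sqrt{\tfrac{J+1}{2J}}\Big).
\]
\end{lemma}

\begin{IEEEproof}
Write the observation as $(a_1Y_1+a_2Y_2)/a$, where $Y_r$ is $a_r/a$ times the transmitted vector plus independent unit noise. Let $\beta$ be the last factor in the bound. Let $\mathcal L(Y_1)$ be the set of messages whose error probability given $Y_1$ is below $\beta$.

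Among any $J+1$ vectors of norm at most $a_2$, two are within distance $a_2\sqrt{2(J+1)/J}$. One of these two has conditional error probability at least $\beta$. Hence $|\mathcal L|\le J$. When $Y_1$ is pure noise, at least half of the messages therefore lie in $\mathcal L$ with probability at most $2J/M$. By the Neyman--Pearson lemma, each of these, when sent, lies outside $\mathcal L$ with probability at least $\Phi(\tau-a_1)$.
\end{IEEEproof}

\subsection{The Loss as a Function of the Power}
Let $\nu=1$ for sequential decoders and $\nu=2$ for offline decoders. This is the number of ends of the word that help to separate it from a delayed copy.

\begin{theorem}
\label{thm:awgn}
Consider the on-off AWGN channel with $E=NP\to\infty$.
\begin{enumerate}
\item[(a)] If $P\ge(4/\nu)\ln E$, then $\Delta=O(1)$, and the constant word attains this.
\item[(b)] If $P/\ln E\to\theta\in(0,\infty)$ and $2/\theta-\nu/2$ is not an integer, then
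\[
\frac\Delta{\ln E}\to\frac\theta2\Big\lceil\frac2\theta-\frac\nu2\Big\rceil .
\]
\item[(c)] If $P=o(\ln E)$ and $P=E^{-b+o(1)}$ with $0\le b<\infty$, then
\[
\frac\Delta{\ln E}\to g(b):=\begin{cases}1+2b,&b\le1/2,\\[2pt]\big(\sqrt b+\sqrt{1/2}\big)^2,&b>1/2.\end{cases}
\]
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
\textit{Setup:} Let the word have idle positions $\mathcal Z\subset\{1,\dots,N\}$, with $|\mathcal Z|=m$. Its cost is $c=mP/2$. Let $h_k$ be the Hamming distance on $I$ between the word and its shift by $k\in\mathcal K$, and let $r_k=|\mathcal Z\cap(\mathcal Z+k)|$. As in the proof of Theorem~\ref{thm:fixed},
\begin{equation}
\int\min(w_0,w_k)\le e^{-h_kP/8},\qquad h_k\ge|k|-m .
\label{eq:far}
\end{equation}
If the first $|k|$ and the last $|k|$ symbols are all $1$, then
\begin{equation}
h_k=\nu|k|+2(m-r_k).
\label{eq:near}
\end{equation}

\textit{Codeword at high power:} In (a), take $m=0$. In (b), take $m=\lceil2/\theta-\nu/2\rceil$ and $\mathcal Z=\{T,2T,\dots,mT\}$ with $T=4m+2$. Use \eqref{eq:near} for $|k|<T$ and \eqref{eq:far} for $|k|\ge T$; when $m=0$, \eqref{eq:near} holds for all $k$. In both cases
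\[
\delta^+=O(e^{-(2m+\nu)P/8})=O(E^{-1/2}).
\]
Lemma~\ref{lem:direct} gives $\Delta\le mP/2+O(1)$, which is the upper bound in (a) and (b).

\textit{Codeword at low power:} For (c), fix $\eta>0$ and put
\[
m=\Big\lceil\frac{2(1+\eta)g(b)\ln E}P\Big\rceil,\qquad K=m+\Big\lceil\frac{8(b+1)\ln E}P\Big\rceil,\qquad J=\lceil\ln E\rceil .
\]
Then $m\to\infty$, $c\sim(1+\eta)g(b)\ln E$ and $K=E^{b+o(1)}$. Choose an odd prime $q\in(m,2m]$. The idle positions are
\[
z_j=K+2Jj+e_j,\qquad e_j=\lfloor J\,(j^2\bmod q)/q\rfloor,\qquad1\le j\le m .
\]
They lie in $(K,N-K]$ for large $E$, because $K+Jm=O(P^{-1}\ln^2E)=o(N)$.

Since $0\le e_j<J$, a difference $z_{j'}-z_j=k>0$ determines both $h=j'-j\in[1,q)$ and $e_{j'}-e_j$. The latter leaves at most $2q/J+1$ values for the integer $(j'^2\bmod q)-(j^2\bmod q)$. Each value fixes $2hj+h^2$ modulo $q$, and hence fixes $j$. So $r_k\le4m/J+1=o(m)$ for all $k\ne0$. By \eqref{eq:near}, $h_k\ge(2-o(1))m$ uniformly for $1\le|k|\le K$.

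\textit{Performance Evaluation:} By \eqref{eq:far}, the shifts with $|k|>K$ add at most $(16/P)E^{-b-1}=E^{-1+o(1)}$ to $\delta^+$. If $b\le1/2$, the other shifts add at most $2Ke^{-(1-o(1))c/2}=o(E^{-1/2})$.

If $b>1/2$, put $\lambda=\sqrt{b/g(b)}\in(\frac12,1)$, so that $(1-\lambda)^2g(b)=\frac12$. Take
\[
U=m^{-1/2}\sum_{i\in\mathcal Z}Y_i,\qquad G=\{U\le(1-\lambda)\sqrt{2c}\}.
\]
Under $W_0$, $U$ is standard normal, so $W_0(G^c)\le e^{-(1-\lambda)^2c}=o(E^{-1/2})$.

For $1\le|k|\le K$, bound $\min(w_0,w_k)$ by $w_0^{1-\lambda}w_k^\lambda$. This function is $e^{-\lambda(1-\lambda)h_kP/2}$ times the density of a Gaussian law. Under that law $U$ has unit variance and mean $\lambda(1-r_k/m)\sqrt{2c}$. Hence
\[
\int_G\min(w_0,w_k)\le e^{-[2\lambda(1-\lambda)+(2\lambda-1)^2-o(1)]c}=e^{-[\lambda^2+(1-\lambda)^2-o(1)]c}=E^{-(1+\eta)(b+1/2)+o(1)} .
\]
Summing over at most $2K$ shifts gives $o(E^{-1/2})$. For every $b$, Lemma~\ref{lem:direct} now gives $\Delta\le c+O(1)$. Since $\eta$ is arbitrary, the upper bound in (c) follows.

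\textit{Converse from two shifts:} Now let $s$ be an optimal word, with $m$ idle symbols and cost $c$. By the upper bounds, Lemma~\ref{lem:converse} applies. Thus $c=O(\ln E)$ and $\Delta\ge c-O(1)$, which completes (a).

In (b) and (c), take $M=2$. The two inputs differ in at most $2m+2$ slots, and $(2m+2)P=O(\ln E)$, so condition (ii) holds. At most $2m+1$ of these slots come before slot $N+1$. For a sequential decoder, $D_1$ does not depend on later slots, and $D_1\subset D_2^c$. In either class, condition (iii) therefore holds with
\[
\delta=\Phi\big(-\tfrac12\sqrt{(2m+\nu)P}\big).
\]
The bound $\delta\le E^{-1/2+o(1)}$ gives
\begin{equation}
(2m+\nu)P\ge(4-o(1))\ln E .
\label{eq:two}
\end{equation}
Since $m$ is an integer, this proves (b). When $P=o(\ln E)$ it gives $c\ge(1-o(1))\ln E$, which proves (c) for $b=0$.

\textit{Converse from many shifts:} Let $b>0$, $M=\lfloor1/P\rfloor$ and $n=N+M-1$. Here we use a different splitting. Let $Y'=n^{-1/2}\sum_{i=1}^nY_i$. Let $Y''$ be the component of $(Y_1,\dots,Y_n)$ orthogonal to the constant vector, together with all other slots.

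The two parts are independent. Each of the $M$ inputs has $N-m$ non-zero entries in slots $1,\dots,n$, so (i) holds. The mean of $Y''$ under each $\PP_t$ has squared norm
\[
P(N-m)\Big(1-\frac{N-m}n\Big)\le P(m+M)\le2c+1 .
\]
This gives (ii). Lemma~\ref{lem:sgb} gives (iii), with $a^2=2c+1$ and $J=\lceil\ln E\rceil$. Here $\tau\sim\sqrt{2b\ln E}$.

Pass to a subsequence on which $c/\ln E\to y$. For $0\le y_1\le y$, choose $a_1^2=(2y_1+o(1))\ln E$. The bound $\delta\le E^{-1/2+o(1)}$ becomes
\[
\big((\sqrt{y_1}-\sqrt b)^+\big)^2+\frac{y-y_1}2\ge\frac12 .
\]
The choice $y_1=y$ gives $y\ge(\sqrt b+\sqrt{1/2})^2$. If $b\le1/2$, this is at least $4b$. We may then choose $y_1=4b$, which gives $y\ge1+2b$. In both cases $y\ge g(b)$.
\end{IEEEproof}

\begin{remarks}
\end{remarks}
\begin{enumerate}
\item Part (a) includes $N=1$. So $e^{\Delta}$ is, up to a constant, the factor lost relative to a single pulse of energy $E$. At constant power $\kappa=2$, and Theorem~\ref{thm:fixed} sharpens (c) to $\Delta=\ln E-\ln\ln E+O(1)$.
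\item The constant word, used in \cite{SJR16} for bounded $N$, remains optimal up to a constant factor for sequential decoding as long as $N\le E/(4\ln E)$. The constant $4$ cannot be lowered, since the proof of \eqref{eq:two} applies to any word with loss $O(\ln E)$.
\item The loss is not monotone in the power. As $\theta$ falls through $4$, the limit of $\Delta_\seq/\ln E$ jumps from $0$ to $2$. It then decreases to $2/3$ as $\theta\downarrow4/3$, jumps again, and tends to $1$ as $\theta\to0$.
\item As in \cite{SJR16}, $E=NP$ is the budget set by the length and the peak power. A word with $m$ idle symbols radiates only $E-mP$. To the accuracy of the theorem, $2\Delta$ is the part of the budget that must be left unused.
\end{enumerate}

\section{Conclusion}
For on-off words of polynomial length on the AWGN channel, the energy budget fixes the first two terms of $\ln A$. The logarithmic term depends on how the budget is split, and we have computed it away from its jump points. For binary-input DMCs with positive transition probabilities, we have found the largest $A$ up to a constant factor, together with the number of idle symbols in an optimal word and the price of sequential decoding. For larger input alphabets with a unique most divergent symbol, the logarithmic coefficient is determined when the Bhattacharyya distance has negative type. When $\underline\kappa<\kappa$ we have only bounds, and the exact coefficient remains open.

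\end{document}
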